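\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=0.9in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\begin{document}
\title{Derivative-Free Least Squares with Worst-Case Noise Needs Nearly Quadratic Storage or Stretched-Exponentially Many Evaluations}
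\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a tradeoff between storage and evaluations for derivative-free least-squares solvers. The problems are $n\times n$ orthogonal linear systems, and each residual evaluation has relative error at most $\delta$ in the Euclidean norm. The errors may be biased and may depend on earlier evaluation points. In the worst case, every randomized solver that keeps $S\geq n$ bits between evaluations needs
\[ n^{-1}\exp\Big(\Omega\big((\delta^7n^2/(S\log n))^{1/4}\big)\Big) \]
evaluations to reduce the objective by one percent. By contrast, for $\delta\leq10^{-2}$, a trust-region method with a full linear model of the residuals reaches any fixed accuracy with $\bigO(n)$ evaluations and $\bigO(n^2\log n)$ bits. At any such fixed noise level, the storage needed for a polynomial number of evaluations is therefore $n^2$, up to logarithmic factors. With $n^{2-\gamma}$ bits, at least $\exp(n^{\gamma/4-o(1)})$ evaluations are needed, even though the problem has condition number one.
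\end{abstract}

\section{Introduction}

Derivative-free optimization (DFO) is used when an objective comes from a simulation or experiment that supplies values only, often inaccurately. For least-squares problems, the leading model-based solvers keep a separate model of each residual. The solver DFO-LS of Cartis, Fiala, Marteau and Roberts \cite{CFMR} uses linear models, and was designed both to make progress from very few evaluations and to tolerate noise. It can start from a one-dimensional model, which it enlarges until it holds a full approximate Jacobian.

In this paper, we ask whether that full model is necessary for robustness to noise. For a problem with $n$ variables and $n$ residuals, we compare two regimes:
\begin{description}
\item[\normalfont\textit{Full model:}] the solver can store an $n\times n$ matrix, as in \cite{CFMR,Broyden}; and,
\item[\normalfont\textit{Limited storage:}] the solver can store far fewer than $n$ vectors, as in subspace methods \cite{CR}, limited-memory secant methods, restarted Krylov methods and many direct search methods.
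\end{description}

The usual remedies for noise are sample averaging, regression and restarts; see \cite{CFMR} for a comparison. Averaging and restarts need very little storage. For well-conditioned problems, one might therefore expect limited storage to cost a factor of about $n$, the price of recomputing a Jacobian whenever it is needed. We show that the cost is far higher when all that is known about the noise is a bound on its size.

\paragraph{Complexity Contributions}
We consider $f(x)=\|Ax-b\|^2$ with $A$ orthogonal. An evaluation returns the residual with relative error at most $\delta$ in the Euclidean norm. The error can be biased and can depend on earlier evaluation points, as happens when a simulation is warm-started or uses an adaptively updated reduced basis. It has no other access to the solver's memory or random numbers. Our results are:
\begin{description}
\item[\normalfont\textit{Lower Bound:}] A randomized solver with $S\geq n$ bits of storage which, on every such problem, reduces $f$ by $1\%$ within $T$ evaluations with probability at least $1/2$ must satisfy
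\[ S\,\log^4(nT)\,\log n=\Omega(\delta^7n^2). \]
This is our main result (Theorem~\ref{thm_lower}). For fixed $\delta$ and $S=n^{2-\gamma}$, it gives $T\geq\exp(n^{\gamma/4-o(1)})$; and,
\item[\normalfont\textit{Storage Threshold:}] For fixed $\delta\leq10^{-2}$, a polynomial number of evaluations requires $\Omega(n^2/\log^5n)$ bits, whereas $\bigO(n^2\log n)$ bits suffice to reach any fixed accuracy with $\bigO(n)$ evaluations (Theorem~\ref{thm_upper} and Corollary~\ref{cor_main}).
\end{description}
The lower bound allows arbitrary computation between evaluations, so it covers every combination of averaging, regression and restarts that fits in the given storage. It is an asymptotic, worst-case statement. It does not apply to the independent random noise used in the experiments of \cite{CFMR}; see Remark~\ref{rem_easy}.

\paragraph{Comparisons to Related Results}
For exact products $x\mapsto Ax$ with $A$ orthogonal and $n$ large, Derezi\'nski, Epperly and Meyer \cite{DEM} show that $n/2$ products are needed to halve the residual with probability $2/3$. The $\bigO(n)$ cost of the full model is thus optimal.

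Woodworth and Srebro \cite{WS} asked how storage affects oracle complexity in convex optimization. Lower bounds polynomial in $n$ were proved by Marsden, Sharan, Sidford and Valiant \cite{MSSV} and strengthened in \cite{BZJ,CP,MNS}. For feasibility problems, Blanchard \cite{Blanchard} obtains bounds polynomial in the inverse accuracy, and Yu and Blanchard \cite{YB} obtain exponential tradeoffs at high accuracy. All of these results require increasing accuracy, since gradient descent solves the same problems to accuracy $\epsilon$ with $\bigO(\epsilon^{-2})$ queries and nearly linear storage. Our bound holds at constant accuracy and condition number one. In form it is closer to the theorem of Raz \cite{Raz} on learning parities, although there the learner receives random samples, and here the solver chooses its points.

Several ingredients come from earlier work. Nested time periods, at whose ends an oracle resets subspaces, are used in \cite{Blanchard}. The union bound over memory states goes back to Borodin and Cook \cite{BC}. Hiding a chain by a random rotation is standard (e.g.~\cite{CDHS}), and cyclic shifts are the classical hard case for GMRES \cite{NRT}. The new ingredient is a mechanism by which the noise alone creates polynomially many nested levels of difficulty inside an orthogonal matrix. Our upper bound is a variant of the classical analysis of Broyden's update \cite{Broyden,BDM}, and is included for comparison.

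\paragraph{Paper Structure}
Section~\ref{sec_framework} defines the problem and solver classes and treats the full model. Section~\ref{sec_construction} constructs the hard problems and their noise, which are analysed in Section~\ref{sec_analysis}. The lower bound is proved in Section~\ref{sec_complexity}, and Section~\ref{sec_conclusion} lists open questions. Two geometric lemmas are in Appendix~\ref{sec_geometry}.

\section{General Algorithmic Framework}\label{sec_framework}

We study the problem
\begin{equation}\label{eq_problem}
\min_{x\in\R^n} f(x):=\|r(x)\|^2,\qquad r(x):=Ax-b,\qquad A\in\R^{n\times n},\quad A^\top A=I,\quad\|b\|=1,
\end{equation}
so that $f(0)=1$ and $\min f=0$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_{\cV}$ for the orthogonal projection onto a subspace $\cV$. Logarithms are natural unless a base is shown.

\subsection{Noisy Evaluations and Limited Storage}

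\begin{definition}[$\delta$-accurate evaluator]
Given points $x_0,x_1,\ldots$ in turn, a $\delta$-accurate evaluator for \eqref{eq_problem} returns vectors $\tilde r_t$, each a function of $x_0,\ldots,x_t$, such that $\|\tilde r_t-r(x_t)\|\leq\delta\|r(x_t)\|$.
\end{definition}

\begin{definition}[Solver with $S$ bits]
A solver with $S$ bits has states $m_t\in\{0,1\}^S$, with $m_0$ fixed, and operates by
\[ x_t=\phi_t(m_t,\omega),\qquad m_{t+1}=\psi_t(m_t,\tilde r_t,\omega),\qquad t=0,1,\ldots, \]
where $\phi_t$ and $\psi_t$ are arbitrary measurable maps and $\omega$ is a random seed independent of the problem. The point returned by the solver is counted among its evaluations.
\end{definition}

The solver is not charged for its seed, its evaluation counter, or the workspace used inside $\phi_t$ and $\psi_t$. Points and responses are real vectors of unlimited precision.

\subsection{A Solver with a Full Model}

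Algorithm~\ref{alg_full} maintains a linear model $\bar r+Js\approx r(x+s)$. It needs no initial interpolation set. Stored vectors are rounded entrywise to multiples of $10^{-3}\epsilon/\sqrt n$, and $J$ is rounded to multiples of $10^{-3}n^{-2}$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Require Accuracy $\epsilon\in(0,1/2]$. Set $x=0$ and $J=0$.
\Loop
\State Evaluate at $x$. If the response has norm at most $\epsilon/2$, \textbf{return} $x$. Otherwise store it, rounded, as $\bar r$.
\State Choose $s$ minimizing $\|\bar r+Js\|$ over $\|s\|\leq2\|\bar r\|$, with $\|s\|=2\|\bar r\|$ if the minimum is positive.\label{ln_step}
\State Evaluate at $x+s$ to get $\tilde r$, and set $d=\tilde r-\bar r-Js$.
\State If $\|d\|\geq\|\bar r\|/4$, replace $J$ by $J+ds^\top/\|s\|^2$. Otherwise replace $x$ by $x+s$.
\EndLoop
\end{algorithmic}
\caption{Trust-region method with a full linear model.}\label{alg_full}
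\end{algorithm}

The choice in line~\ref{ln_step} is possible. If a positive minimum is attained in the interior, then $J$ is singular, and we can move along its kernel to the boundary.

\begin{theorem}\label{thm_upper}
For any problem \eqref{eq_problem} and any $\delta$-accurate evaluator with $\delta\leq10^{-2}$, Algorithm~\ref{alg_full} returns $x$ with $\|r(x)\|\leq\epsilon$ after $\bigO(n+\log(1/\epsilon))$ evaluations. It uses $\bigO(n^2\log n+n\log(1/\epsilon))$ bits.
\end{theorem}
\begin{proof}
On termination, $\|r(x)\|\leq\epsilon$. In any other iteration $\|r(x)\|\geq\epsilon/3$, so rounding moves a vector by at most $\|r(x)\|/100$, and $\|\bar r-r(x)\|\leq\|r(x)\|/50$. Hence $\|r(x)\|\leq1.03\|\bar r\|$ and $\|r(x+s)\|\leq3.03\|\bar r\|$. With $E:=J-A$, this gives
\[ d=-Es+e,\qquad\|e\|\leq\|\bar r\|/16. \]

If $J$ is updated, then $\|Es\|\geq3\|\bar r\|/16$, and in particular $s\neq0$. Before rounding, the new error is $E^+=E(I-ss^\top/\|s\|^2)+es^\top/\|s\|^2$, so
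\[ \|E^+\|_F^2=\|E\|_F^2-\frac{\|Es\|^2-\|e\|^2}{\|s\|^2}\leq\|E\|_F^2-\frac1{128}. \]
Initially $\|E\|_F^2=n$, and while $\|E\|_F^2\leq n$, rounding adds less than $1/256$. So there are at most $256n$ updates of $J$, and $\|E\|_F^2\leq n$ throughout.

If $x$ is updated, then $\|Es\|\leq5\|\bar r\|/16$. Also $\|Js\|\leq\|\bar r\|$, because $Js$ is the projection of $-\bar r$ onto a convex set containing $0$. Thus $\|s\|=\|As\|<2\|\bar r\|$, which forces $\bar r+Js=0$ and $\tilde r=d$. It follows that $\|r(x+s)\|\leq0.26\|r(x)\|$, and the residual is at least halved even after rounding. This happens at most $\lceil\log_2(3/\epsilon)\rceil$ times.

Only $x$, $\bar r$, $J$ and a flag are stored, since $s$ is determined by $\bar r$ and $J$. All their entries are $\bigO(\sqrt n)$, which gives the storage bound.
\end{proof}

\begin{remark}\label{rem_easy}
Limited storage is enough if $\delta\leq\delta_0:=1/(20\sqrt n)$. Store $\bar r$ with error at most $2\delta_0\|r(x)\|$, evaluate at $x+\|\bar r\|e_i$ for each coordinate vector $e_i$ to get $\tilde r_i$, and set $g_i=(\tilde r_i-\bar r)^\top\bar r/\|\bar r\|$. Allowing for rounding, $|g_i-(A^\top\bar r)_i|\leq5\delta_0\|r(x)\|$, so $\|r(x-g)\|\leq0.35\|r(x)\|$. Repeating this takes $\bigO(n\log(1/\epsilon))$ evaluations and $\bigO(n\log(n/\epsilon))$ bits. Independent zero-mean errors of constant relative size can be brought below $\delta_0$, with high probability, by averaging polynomially many samples. Bias is therefore essential in what follows.
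\end{remark}

\section{Construction of Hard Problems}\label{sec_construction}

\subsection{Parameter Choices}

\begin{assumption}\label{ass_main}
We have $\delta\in(0,1]$ and integers $n\geq3$, $S\geq n$ and $T\geq1$ with
\begin{equation}\label{eq_main}
S\,\log^4(nT)\,\log n\leq c_0\,\delta^7n^2,
\end{equation}
where $c_0\in(0,1]$ is the absolute constant chosen in Lemma~\ref{lem_params}.
\end{assumption}

The following parameters depend only on $\delta$:
\[ \alpha:=\frac{\delta}{10},\qquad\beta:=\frac{\alpha^2}{32},\qquad\eta:=\beta^{52},\qquad\xi:=\beta^{100},\qquad D:=\Big\lceil\frac{53}{\alpha}\log\frac1\beta\Big\rceil. \]
Note that $(1-\alpha)^D\leq\beta^{53}\leq\alpha\eta$. The remaining parameters are
\begin{gather*}
\ell:=\max(3,\lceil\log_2T\rceil),\qquad P:=\ell+\lceil\log_2n\rceil+2,\qquad M:=2(D+1)P,\qquad\tau:=\alpha/\sqrt M,\\
\lambda:=n\tau^2/32,\qquad R:=\lceil4S/\lambda\rceil,\qquad k:=34RP,\qquad\zeta:=\beta/(5n),\qquad h:=k\log(3/\zeta)+\log(3M).
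\end{gather*}
Fix a $\zeta$-net $\cN$ of the unit sphere of $\R^k$, consisting of at most $(3/\zeta)^k$ unit vectors. Then $3M|\cN|\leq e^h$.

\begin{lemma}\label{lem_params}
If $c_0$ is small enough, Assumption~\ref{ass_main} implies $136Ph\leq\lambda$ and $Mk\leq n/2$.
\end{lemma}
\begin{proof}
From \eqref{eq_main} and $S\geq n$ we get $\delta\geq1/n$ and $\log(nT)\leq n$, so $h=\bigO(k\log n)$. As $\lambda\leq n\leq S$, we have $k\leq170SP/\lambda$. As $D=\bigO(\delta^{-3/2})$, we have $\lambda=\Omega(\delta^{7/2}n/P)$. Since $P=\bigO(\log(nT))$,
\[ \frac{Ph}{\lambda}=\bigO\Big(\frac{SP^2\log n}{\lambda^2}\Big)=\bigO\Big(\frac{SP^4\log n}{\delta^7n^2}\Big)=\bigO(c_0). \]
This proves the first claim. The second follows from $k\leq h\leq\lambda$ and $M\lambda=n\alpha^2/32$.
\end{proof}

Assumption~\ref{ass_main} is in force for the rest of this section and in Section~\ref{sec_analysis}.

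\subsection{The Residual Function}

We divide a vector $u\in\R^{Mk}$ into \emph{levels} $j=1,\ldots,P$, and each level into \emph{stages} $i=0,\ldots,D$. Stage $i$ of level $j$ is a pair of \emph{blocks} $(p_{j,i},q_{j,i})\in\R^k\times\R^k$.

Define a linear map $B$ on $\R^{Mk}$ as follows. For $i<D$, stage $i+1$ of level $j$ of $Bu$ is $(p_{j,i},q_{j,i})$. Stage $0$ of level $j$ of $Bu$ is
\begin{equation}\label{eq_gate}
\Big(\frac{a_j+c_j}{\sqrt2},\ \frac{a_j-c_j}{\sqrt2}\Big),\qquad\text{where}\quad a_j:=q_{j-2,D}\ \ (j\geq3),\qquad c_j:=p_{j+1,D}\ \ (j\leq P-1),
\end{equation}
and where $a_1:=q_{P,D}$, $a_2:=p_{1,D}$ and $c_P:=q_{P-1,D}$. Every block of stage $D$ is used exactly once, so $B$ is orthogonal.

Let $U\in\R^{n\times Mk}$ be uniformly distributed among matrices with orthonormal columns, and let $u^*$ be a fixed unit vector supported in the block $q_{P,D}$. We set
\begin{equation}\label{eq_instance}
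A:=I+U(B-I)U^\top,\qquad x^*:=Uu^*,\qquad b:=Ax^*=UBu^*.
\end{equation}
This is a problem of the form \eqref{eq_problem}. The solution belongs to level $P$, while $Bu^*$ belongs to level $1$.

\emph{Idea of the construction.} Each level passes the sum of its two inputs downwards and their difference upwards. The noise will shrink the difference at every stage and then discard it, so a new signal moves up only if the two inputs almost cancel. When that happens, the noise adds a small component orthogonal to everything in current use, which obstructs cancellation further up. There are only $k$ orthogonal directions, so they must be reused, and level $j$ forgets its directions every $2^j$ evaluations. A solver with a full model remembers all the forgotten directions. A solver with $S$ bits can bring back only a few.

\subsection{The Evaluator}

The evaluator keeps lists $L_3,\ldots,L_P$, initially empty. Each entry is a vector in $\cN$, marked as \emph{recalled} or \emph{released}. For $j\geq3$, let
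\[ \cA_j:=\spn L_j,\qquad\cC_j:=\spn\big(\{\text{recalled entries of }L_j\}\cup L_{j+1}\cup\cdots\cup L_P\big), \]
and for $j=1,2$ let $\cA_j=\cC_j:=\R^k$. Thus
\begin{equation}\label{eq_nested}
\cA_{j+1}+\cC_{j+1}\subseteq\cC_j,\qquad j=1,\ldots,P-1.
\end{equation}
Let $\cK\subseteq\R^{Mk}$ be the orthogonal sum, over all levels $j$ and stages $i$, of the subspaces
\begin{equation}\label{eq_cache}
\cK_{j,i}:=\Big\{\Big(\frac{a+c}{\sqrt2},\ (1-\alpha)^i\,\frac{a-c}{\sqrt2}\Big):a\in\cA_j,\ c\in\cC_j\Big\}.
\end{equation}
All these subspaces change with the lists. The part of $\cK$ in level $j$ depends only on the lists $L_{j'}$ with $j'\geq j$, and $\cK$ always contains the whole of levels $1$ and $2$.

A \emph{$j$-window} is a nonempty set of the form $\{t<T:\nu2^j\leq t<(\nu+1)2^j\}$, with $\nu\in\{0,1,\ldots\}$. The evaluator is given in Algorithm~\ref{alg_eval}. It \emph{gives up} as soon as the lists hold $k-1$ entries in total, or $L_{P-1}\cup L_P$ is nonempty. From then on, including the current evaluation, it returns exact residuals.

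\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Require Evaluation number $t$ and point $x$. Set $u=U^\top x$.
\State Empty every list $L_j$ for which $2^j$ divides $t$.\label{ln_reset}
\While{some block of $(I-\Pi_{\cK})u$ has norm greater than $\tau\|x\|$}
\State \underline{Recall}: Take such a block $e\in\R^k$ in the highest possible level $j$. Append the point of $\cN$ nearest to $e/\|e\|$ to $L_j$, marked as recalled.
\EndWhile
\State Set $\hat u=\Pi_{\cK}u$, and let $(\hat p_j,\hat q_j)$ be stage $D$ of level $j$ of $\hat u$.
\For{$j=1,\ldots,P-2$}
\If{$\dist(\hat q_j,\cA_{j+2})>\alpha\|(\hat p_j,\hat q_j)\|$}\label{ln_test}
\State \underline{Release from level $j$}: Set $v=\Pi_{\cC_j}\hat q_j/\|\Pi_{\cC_j}\hat q_j\|$. Choose a unit vector $w\in\R^k$ orthogonal to $v$ and to all entries of all lists. Append the point $z\in\cN$ nearest to $\sqrt{1-\beta^2}\,v+\beta w$ to $L_{j+2}$, marked as released.
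\EndIf
\EndFor
\State Form $u^+$ in the same way as $B\hat u$, with two changes: multiply the $q$-blocks in stages $1,\ldots,D$ of the result by $1-\alpha$, and use $a_j=\Pi_{\cA_j}\hat q_{j-2}$ in \eqref{eq_gate} for $j\geq3$.\label{ln_plus}
\State \textbf{return} $\tilde r=x+U(u^+-\hat u)-b$.
\end{algorithmic}
\caption{One noisy evaluation of problem \eqref{eq_instance}.}\label{alg_eval}
\end{algorithm}

Ties are broken in a fixed order, and $w$ is a fixed measurable function of $v$ and the lists. It exists because there are at most $k-2$ entries when it is chosen. The while loop is finite because each pass appends an entry. The next lemma shows in particular that $v$ is well defined.

\begin{lemma}\label{lem_release}
At a release from level $j$, just before $z$ is appended, we have
\[ v\in\cC_j,\qquad\dist(v,\cA_j)\leq3\eta,\qquad\|z-v\|\leq2\beta,\qquad\dist(z,\cA_{j+2})\geq\alpha/2. \]
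After $z$ is appended, the inequality in line~\ref{ln_test} fails.
\end{lemma}
\begin{proof}
By \eqref{eq_cache}, $\sqrt2\,\hat p_j=a+c$ and $\sqrt2\,\hat q_j=(1-\alpha)^D(a-c)$ for some $a\in\cA_j$ and $c\in\cC_j$. Line~\ref{ln_test} gives $\|\hat q_j\|>\alpha\|\hat p_j\|$, so $a\neq c$ and $\|a+c\|\leq\eta\|a-c\|$. Put $y:=\hat q_j/\|\hat q_j\|=(a-c)/\|a-c\|$. Since
\[ a-c=2a-(a+c)=(a+c)-2c, \]
$y$ is within $\eta$ of both $\cA_j$ and $\cC_j$. Hence $v$ is defined, $\|v-y\|\leq2\eta$, and $\dist(v,\cA_j)\leq3\eta$.

Next, $\|z-v\|\leq\zeta+\beta+\beta^2$, so both $\|z-v\|$ and $\|z-y\|$ are at most $2\beta$. Line~\ref{ln_test} also gives $\dist(y,\cA_{j+2})>\alpha$, whence $\dist(z,\cA_{j+2})\geq\alpha-2\beta\geq\alpha/2$. Once $z\in\cA_{j+2}$, we have $\dist(\hat q_j,\cA_{j+2})\leq2\beta\|\hat q_j\|\leq\alpha\|\hat q_j\|$.
\end{proof}

\begin{lemma}\label{lem_valid}
The evaluator is $\delta$-accurate. If it completes an evaluation at $x$ without giving up, then $f(x)\geq0.99$, and $\hat u$ and $u^+$ both lie in the final $\cK$.
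\end{lemma}
\begin{proof}
Only evaluations completed without giving up need to be considered. Then $\cK$ is zero in levels $P-1$ and $P$. The exit condition of the while loop gives $|x^\top x^*|=|u^\top u^*|\leq\tau\|x\|$, so
\begin{equation}\label{eq_noprogress}
f(x)=\|x-x^*\|^2\geq\|x\|^2-2\tau\|x\|+1\geq(1-\tau^2)\max(1,\|x\|^2)\geq0.99\max(1,\|x\|^2).
\end{equation}
The exit condition also gives $\|u-\hat u\|\leq\tau\sqrt M\|x\|=\alpha\|x\|$. By Lemma~\ref{lem_release}, each change made in line~\ref{ln_plus} has norm at most $\alpha$ times that of the stage of $\hat u$ from which it arises. These changes are mutually orthogonal, so $\|u^+-B\hat u\|\leq\alpha\|x\|$. Using \eqref{eq_noprogress},
\[ \|\tilde r-r(x)\|=\|(u^+-B\hat u)-(B-I)(u-\hat u)\|\leq3\alpha\|x\|\leq\delta\|r(x)\|. \]

After line~\ref{ln_reset} the space $\cK$ only grows, so $\hat u\in\cK$. The map $(p,q)\mapsto(p,(1-\alpha)q)$ takes $\cK_{j,i}$ to $\cK_{j,i+1}$, which deals with stages $1,\ldots,D$ of $u^+$. In stage $0$ we have $a_j\in\cA_j$ by construction, $c_j=\hat p_{j+1}\in\cC_j$ for $j<P$ by \eqref{eq_nested}, and $c_P=\hat q_{P-1}=0$. Hence $u^+\in\cK$.
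\end{proof}

\section{Analysis of the Evaluator}\label{sec_analysis}

It remains to show that the evaluator is unlikely to give up. We bound the recalls using the solver's storage, and then bound the releases by a deterministic argument. All counts refer to the first $T$ evaluations, up to and including any event that makes the evaluator give up.

\subsection{Counting Recalls}

We use two standard facts. First, suppose that $U$ is applied to a sequence of vectors, each determined by the earlier products, and let $\cV$ be their span. If $g\perp\cV$ is a unit vector determined by these products, then conditionally on them $Ug$ is uniform on the unit sphere of $(U\cV)^\perp$. This follows from rotation invariance; see \cite[Theorem 3.1]{DEM}. Second, a uniform unit vector in $\R^d$ has inner product at least $\theta\geq0$ with a given unit vector with probability at most $e^{-d\theta^2/2}$ \cite[Lemma 2.2]{Ball}.

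\begin{lemma}\label{lem_recalls}
Fix a solver with $S$ bits, and fix its seed. With probability at least $1-1/n$ over $U$:
\begin{enumerate}
\item[(a)] for each $j\in\{3,\ldots,P\}$, every $j$-window contains fewer than $R$ recalls in levels $\geq j$; and,
\item[(b)] there are no recalls in levels $\geq\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $j\geq3$, a $j$-window $W$, and an integer $\rho\geq1$.

\emph{Descriptions.} A \emph{configuration} consists of a solver state and lists with which the evaluator has not given up. There are at most $2^S(2P|\cN|+1)^k\leq e^{S+kh}$ configurations. A \emph{hint} consists of a time in $W$, the position of a block in a level $\geq j$, and a vector $z\in\cN$. There are at most $TM|\cN|\leq e^{P+h}\leq e^\lambda$ hints.

Fix a configuration and a chronological sequence of $\rho$ hints, independently of $U$. Simulate the solver and evaluator on $W$, starting from this configuration just after line~\ref{ln_reset}, with one modification. Blocks in levels $\geq j$ are never tested in the while loop. Instead, just before that loop, the vector of each hint for the current time is appended, as recalled, to the list of its level. The simulation stops after the last hint, or if the evaluator gives up.

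\emph{What the simulation sees.} Let $\cV$ be the sum of $\cK$ and the whole of levels $1,\ldots,j-1$. No list in a level $\geq j$ is emptied during the simulation, so $\cV$ only grows. Every operation depends on $U$ only through its restriction to the current $\cV$. Indeed, the remaining block tests involve only levels below $j$; the vector $\hat u$ equals $(U\Pi_{\cK})^\top x$; releases and $u^+$ are computed from $\hat u$ and the lists; and the response applies $U$ to $u^+-\hat u-Bu^*$. This last vector is in $\cK$ by the final paragraph of the proof of Lemma~\ref{lem_valid}, which does not use the block tests. So the first fact above applies, with $\dim(U\cV)^\perp\geq n-Mk\geq n/2$.

\emph{Probability of the hints.} Suppose that a hint is about to be inserted, with current point $x$. Let $\bar z\in\R^{Mk}$ equal $z$ in the hinted block and zero elsewhere, and let $g:=(I-\Pi_{\cK})\bar z$. Then $\|g\|\leq1$. As $g$ is supported in a level $\geq j$, we also have $g\perp\cV$. Both $g$ and $x$ are determined by the past. Call the hint \emph{confirmed} if
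\begin{equation}\label{eq_confirmed}
x^\top Ug>\tau\|x\|/2.
\end{equation}
By the two facts, this has conditional probability at most $e^{-n\tau^2/16}=e^{-2\lambda}$.

After the insertion, $z$ lies in both $\cA_{j'}$ and $\cC_{j'}$, where $j'$ is the hinted level. Taking $a$ to be a suitable multiple of $z$ and $c=\pm a$ in \eqref{eq_cache} shows that $\bar z\in\cK$. Hence $g$ now lies in $\cV$, and \eqref{eq_confirmed} is decided by the products seen so far. By successive conditioning, all $\rho$ hints are inserted and confirmed with probability at most $e^{-2\lambda\rho}$.

\emph{The true run.} Suppose that the true run has at least $\rho$ recalls in levels $\geq j$ during $W$. A recall does not affect $\cK$ in higher levels, so within each evaluation these recalls precede all others. Take the true configuration at the start of $W$, and the first $\rho$ such recalls as hints. The simulation then coincides with the true run up to the last of them. Each hint is confirmed, because
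\[ x^\top Ug=z^\top e\geq(1-\zeta)\|e\|>\tau\|x\|/2. \]
A union bound shows that this event has probability at most $e^{S+kh-\lambda\rho}$.

For (a), take $\rho=R$. We have $S\leq\lambda R/4$, and $kh=34RPh\leq\lambda R/4$ by Lemma~\ref{lem_params}. So each window fails with probability at most $e^{-\lambda/2}$, and there are at most $TP\leq e^{2P}\leq e^{\lambda/4}$ windows. For (b), the whole run is a single $\ell$-window, whose initial configuration is fixed. No union bound over configurations is needed, and $\rho=1$ gives failure probability at most $e^{-\lambda}$. The total is at most $2e^{-\lambda/4}\leq2e^{-34P}\leq1/n$.
\end{proof}

\subsection{Counting Releases}

By Lemma~\ref{lem_release}, a release from level $j$ needs a direction that is almost common to $\cA_j$ and $\cC_j$. We show that the orthogonal components $\beta w$ make such directions scarce.

\begin{lemma}\label{lem_count}
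Let $3\leq j\leq P-2$. Suppose that a $j$-window contains $\rho$ recalls in levels $\geq j$, and a total of $N'$ releases from levels $j-2$ and $j-1$. Then the number $N$ of releases from level $j$ in this window satisfies
\[ N\leq5\rho+N'/16. \]
\end{lemma}
\begin{proof}
We follow the potential $\Phi(\cA_j,\cC_j)$ of Lemma~\ref{lem_potential} through the window. Initially $\cA_j=\{0\}$, so $\Phi=0$. Afterwards both subspaces only grow, in the following three ways.
\begin{itemize}
\item A recall in a level $\geq j$ adds a vector to one or both subspaces. It increases $\Phi$ by at most $2\log(2/\xi)$.
\item A release from level $j-2$ adds $z$ to $\cA_j$, and one from level $j-1$ adds $z$ to $\cC_j$. Since $w\perp\cA_j+\cC_j$, we have $\dist(z,\cA_j+\cC_j)\geq w^\top z\geq\beta-\zeta\geq\beta/2$. As $\|z\|=1$, the increase is at most $\log(4/\beta^2)$.
\item A release from a level $j'\geq j$ adds $z$ to $\cC_j$. Again $\dist(z,\cA_j+\cC_j)\geq\beta-\zeta$. Now $v\in\cC_{j'}\subseteq\cC_j$, so also $\dist(z,\cC_j)\leq\beta+\zeta$. The increase is at most $2\log\frac{\beta+\zeta}{\beta-\zeta}\leq5\zeta/\beta=1/n$. These entries stay in the lists until the window ends, so there are fewer than $k\leq n$ of them.
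\end{itemize}
Let $\Lambda:=\log(1/\beta)\geq8$. At the end of the window, or on giving up, we therefore have $\Phi\leq202\Lambda\rho+2.2\Lambda N'+1$. Let $\cF$ be the subspace given by Lemma~\ref{lem_potential}(b) at that time. Since $\log(1/(3\xi))\geq99\Lambda$,
\[ \dim\cF\leq\frac{202\Lambda\rho+2.2\Lambda N'+1}{99\Lambda}. \]

Let $z_1,\ldots,z_N$ be the entries released from level $j$ in the window. For each of them, the corresponding $v$ lies in the final $\cC_j$ and within $3\eta$ of the final $\cA_j$. By Lemmas~\ref{lem_release} and \ref{lem_potential}(b),
\[ \dist(z_i,\cF)\leq2\beta+3\eta/\sqrt\xi\leq4\beta=\tfrac12(\alpha/2)^2. \]
The list $L_{j+2}$ is not emptied after the start of the window, so each $z_i$ is at distance at least $\alpha/2$ from the span of its predecessors. Lemma~\ref{lem_volume} now gives
\[ N\leq2\dim\cF\leq4.1\rho+0.045N'+0.003. \]
If $\rho=N'=0$, this forces $N=0$. Otherwise the right-hand side is at most $5\rho+N'/16$.
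\end{proof}

\section{Evaluation Complexity with Limited Storage}\label{sec_complexity}

We can now combine the two counts.

\begin{theorem}\label{thm_lower}
Suppose Assumption~\ref{ass_main} holds. For every solver with $S$ bits, there are a problem \eqref{eq_problem} and a $\delta$-accurate evaluator such that, with probability at least $1-1/n$ over the solver's seed,
\[ f(x_t)\geq0.99f(0)\qquad\text{for all }t=0,\ldots,T-1. \]
\end{theorem}
\begin{proof}
Use problem \eqref{eq_instance} and Algorithm~\ref{alg_eval}. Fix the seed, and suppose that (a) and (b) of Lemma~\ref{lem_recalls} hold. We show that the evaluator does not give up.

\emph{The lists stay short.} We claim that every $j$-window contains at most $8R$ releases from level $j$. For $j\leq2$ this holds because the window has at most four evaluations. For $j\geq3$, a $j$-window is a union of at most two $(j-1)$-windows, and of at most four $(j-2)$-windows. By induction and Lemma~\ref{lem_count}, the number of releases from level $j$ is at most
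\[ 5R+(2+4)\cdot8R/16=8R. \]
This proves the claim. Each list $L_j$ thus holds at most $R$ recalled and $4\cdot8R$ released entries. The total never exceeds $33R(P-2)<k-1$.

\emph{The top lists stay empty.} Let $N_j$ be the number of releases from level $j$ in the whole run. As $T\leq2^\ell$, the claim gives $N_{\ell-2}\leq32R\leq n$ and $N_{\ell-1}\leq16R\leq n/2$. For $\ell\leq j\leq P-2$ the whole run is one $j$-window, so (b) and Lemma~\ref{lem_count} give
\[ N_j\leq(N_{j-1}+N_{j-2})/16. \]
By induction, $N_j\leq n2^{\ell-2-j}$ for $\ell-2\leq j\leq P-2$. The choice of $P$ yields $N_{P-3}=N_{P-2}=0$. Together with (b), this shows that nothing is appended to $L_{P-1}$ or $L_P$.

So the evaluator does not give up, and Lemma~\ref{lem_valid} gives $f(x_t)\geq0.99$ for all $t<T$. For every seed, this has probability at least $1-1/n$ over $U$. By Fubini's theorem, there is a fixed $U$ for which it has probability at least $1-1/n$ over the seed.
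\end{proof}

\begin{corollary}\label{cor_main}
Let $n\geq3$, $\delta\in(0,1]$ and $S\geq n$. Suppose that a solver with $S$ bits finds a point with $f(x)<0.99f(0)$ within $T$ evaluations, with probability at least $1/2$, for every problem \eqref{eq_problem} and every $\delta$-accurate evaluator. Then
\[ T>\frac1n\exp\bigg(\Big(\frac{c_0\,\delta^7n^2}{S\log n}\Big)^{1/4}\bigg). \]
In particular, for fixed $\delta$ and as $n\to\infty$:
\begin{enumerate}
\item[(a)] if $S\leq n^{2-\gamma}$ for a fixed $\gamma\in(0,1]$, then $T\geq\exp(n^{\gamma/4-o(1)})$; and,
\item[(b)] if $T$ is bounded by a fixed polynomial in $n$, then $S=\Omega(n^2/\log^5n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $1/n<1/2$, Theorem~\ref{thm_lower} shows that \eqref{eq_main} fails. Rearranging gives each claim.
\end{proof}

For example, a subspace method that stores $\bigO(p)$ vectors, with $\bigO(\log n)$ bits per entry, needs $n^{-1}\exp(\Omega((n/(p\log^2n))^{1/4}))$ evaluations for fixed $\delta$. This holds however its subspaces are chosen.

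\begin{remark}
The noise may also vanish as $n$ grows. With $S\leq n^{2-\gamma}$ and $\delta=n^{-\gamma/14}$, Corollary~\ref{cor_main} still gives $T\geq\exp(n^{\gamma/8-o(1)})$. If evaluations are confined to the ball $\|x\|\leq2$, then $\|r(x)\|\leq3$, so Theorem~\ref{thm_lower} applies equally to worst-case additive noise of norm at most $3\delta$.
\end{remark}

\section{Conclusion}\label{sec_conclusion}

Under worst-case, history-dependent noise of fixed relative size, a derivative-free least-squares solver with a polynomial evaluation budget needs as much storage as a full linear model, up to logarithmic factors. This is already so for orthogonal linear systems. With $1\%$ noise, the full model solves them to any fixed accuracy in $\bigO(n)$ evaluations, while a solver with $n^{2-\gamma}$ bits can be held to at most $1\%$ progress for $\exp(n^{\gamma/4-o(1)})$ evaluations.

We do not claim that the exponent $1/4$, or the dependence on $\delta$, is optimal, and our constants are too small to predict behaviour at practical sizes. Two questions remain open here. The first is whether $o(n^2)$ bits force $2^{\Omega(n)}$ evaluations. The second is whether a comparable bound holds when the noise is a fixed function of $x$; our proof relies on its dependence on earlier points.

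\begin{thebibliography}{99}
\bibitem{Ball} K.~Ball, \emph{An elementary introduction to modern convex geometry}, in Flavors of Geometry, Cambridge University Press, 1997, pp.~1--58.
\bibitem{Blanchard} M.~Blanchard, \emph{Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems}, arXiv:2404.06720, 2024.
\bibitem{BZJ} M.~Blanchard, J.~Zhang, and P.~Jaillet, \emph{Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal}, arXiv:2302.04963, 2023.
\bibitem{BC} A.~Borodin and S.~Cook, \emph{A time-space tradeoff for sorting on a general sequential model of computation}, SIAM J. Comput., 11 (1982), pp.~287--297.
\bibitem{Broyden} C.~G. Broyden, \emph{A class of methods for solving nonlinear simultaneous equations}, Math. Comp., 19 (1965), pp.~577--593.
\bibitem{BDM} C.~G. Broyden, J.~E. Dennis, and J.~J. Mor\'e, \emph{On the local and superlinear convergence of quasi-Newton methods}, J. Inst. Math. Appl., 12 (1973), pp.~223--245.
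\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020), pp.~71--120.
\bibitem{CFMR} C.~Cartis, J.~Fiala, B.~Marteau, and L.~Roberts, \emph{Improving the flexibility and robustness of model-based derivative-free optimization solvers}, arXiv:1804.00154, 2018.
\bibitem{CR} C.~Cartis and L.~Roberts, \emph{Scalable subspace methods for derivative-free nonlinear least-squares optimization}, Math. Program., 199 (2023), pp.~461--524.
\bibitem{CP} X.~Chen and B.~Peng, \emph{Memory-query tradeoffs for randomized convex optimization}, arXiv:2306.12534, 2023.
\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.
\bibitem{MSSV} A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant, \emph{Efficient convex optimization requires superlinear memory}, arXiv:2203.15260, 2022.
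\bibitem{MNS} M.~Menart, A.~Nikolov, and O.~Shamir, \emph{Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory}, arXiv:2607.24827, 2026.
\bibitem{NRT} N.~M. Nachtigal, S.~C. Reddy, and L.~N. Trefethen, \emph{How fast are nonsymmetric matrix iterations?}, SIAM J. Matrix Anal. Appl., 13 (1992), pp.~778--795.
\bibitem{Raz} R.~Raz, \emph{Fast learning requires good memory: a time-space lower bound for parity learning}, in Proc. 57th IEEE Symposium on Foundations of Computer Science, 2016.
\bibitem{WS} B.~Woodworth and N.~Srebro, \emph{Open problem: the oracle complexity of convex optimization with limited memory}, in Proc. 32nd Conference on Learning Theory, 2019.
\bibitem{YB} J.~Yu and M.~Blanchard, \emph{Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems}, arXiv:2611.29320, 2026.
\end{thebibliography}

\appendix
\section{Geometric Lemmas}\label{sec_geometry}

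The first lemma measures how nearly two growing subspaces intersect.

\begin{lemma}\label{lem_potential}
Let $0<\xi<1/3$. For subspaces $\cA,\cC\subseteq\R^k$ with orthonormal bases $Q_{\cA}$ and $Q_{\cC}$, put
\[ X:=[\,Q_{\cA}\ \ Q_{\cC}\,],\qquad\Phi(\cA,\cC):=-\log\det\frac{X^\top X+\xi I}{1+\xi}. \]
Then $\Phi$ does not depend on the bases, $\Phi(\{0\},\cC)=0$, and:
\begin{enumerate}
\item[(a)] adding a vector $z\notin\cC$ to $\cC$ increases $\Phi$ by at most
\[ \min\Big(\log\frac2\xi,\ 2\log\frac{\dist(z,\cC)}{\dist(z,\cA+\cC)}\Big), \]
where the second term is $+\infty$ if $z\in\cA+\cC$, and the same holds with $\cA$ and $\cC$ exchanged; and,
\item[(b)] there is a subspace $\cF\subseteq\cC$ with $\dim\cF\leq\Phi(\cA,\cC)/\log(1/(3\xi))$ such that $\dist(v,\cF)\leq\dist(v,\cA)/\sqrt\xi$ for all $v\in\cC$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G:=Q_{\cA}^\top Q_{\cC}$. The matrix $I-G^\top G$ represents the quadratic form $v\mapsto\dist(v,\cA)^2$ on $\cC$. If $\mu_i\in[0,1]$ are its eigenvalues, the block determinant formula gives
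\[ e^{-\Phi}=\det\Big(I-\frac{G^\top G}{(1+\xi)^2}\Big)=\prod_i\Big(1-\frac{1-\mu_i}{(1+\xi)^2}\Big). \]
This proves the first two assertions. Each factor lies in $(0,1]$, and is at most $3\xi$ when $\mu_i\leq\xi$. Let $\cF$ be spanned by the eigenvectors of the form with $\mu_i\leq\xi$. Then $e^{-\Phi}\leq(3\xi)^{\dim\cF}$, and $\dist(v,\cA)^2\geq\xi\dist(v,\cF)^2$ on $\cC$. This proves (b).

For (a), the new column of $X$ is $y=(I-\Pi_{\cC})z/\dist(z,\cC)$. Its distance from $\cA+\cC$ is $\theta:=\dist(z,\cA+\cC)/\dist(z,\cC)\leq1$. Since $X(X^\top X+\xi I)^{-1}X^\top\preceq\Pi_{\cA+\cC}$, the determinant is multiplied by the Schur complement
\[ \frac{1+\xi-y^\top X(X^\top X+\xi I)^{-1}X^\top y}{1+\xi}\geq\frac{\xi+\theta^2}{1+\xi}\geq\max(\xi/2,\theta^2).\qedhere \]
\end{proof}

The second lemma bounds the number of well-separated directions near a given subspace.

\begin{lemma}\label{lem_volume}
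Let $0<\theta\leq1$, and let $z_1,\ldots,z_N$ be unit vectors, each at distance at least $\theta$ from the span of its predecessors and at most $\theta^2/2$ from a subspace $\cF$. Then $N\leq2\dim\cF$.
\end{lemma}
\begin{proof}
Put $d:=\dim\cF$ and $\gamma:=\theta^2/2$, and assume $N>d$. Let $\sigma_1\geq\cdots\geq\sigma_N$ be the singular values of $Z=[z_1\ \cdots\ z_N]$. Gram--Schmidt orthogonalization gives $\prod_i\sigma_i^2\geq\theta^{2N}$. Also $\sum_i\sigma_i^2=N$, and $\sum_{i>d}\sigma_i^2\leq\|Z-\Pi_{\cF}Z\|_F^2\leq N\gamma^2$. The $N$ numbers
\[ \sigma_1^2,\ \ldots,\ \sigma_d^2,\ \sigma_{d+1}^2/\gamma^2,\ \ldots,\ \sigma_N^2/\gamma^2 \]
therefore have mean at most $2$, and so product at most $2^N$. Hence $\theta^{2N}\leq2^N\gamma^{2(N-d)}$, that is, $\gamma^N\leq\gamma^{2(N-d)}$. As $\gamma<1$, this gives $N\leq2d$.
\end{proof}

\end{document}
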